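# SIGN SYMMETRY GIVES A SHORT PROOF THAT SGD FOLLOWS THE RESCALING FLOW IN DEEP LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a low-rank saddle of a deep linear network, stochastic gradient descent (SGD) slowly transfers scale between the layers. Anonymous (2026) proved that, while SGD remains near the saddle, it tracks a deterministic flow for $O(\eta^{-2})$ steps with error $O(\eta+\delta_M+\delta_W^2)$. Here $\eta$ is the learning rate, $\delta_M$ bounds the misfit of the learned modes, and $\delta_W$ bounds the remaining weights. Their proof computes the drift from Gaussian fourth moments and then expands it around the saddle. We give a proof that never computes the drift. One sign symmetry rules out all terms linear in the remaining weights, a scalar inequality converts layer imbalances into weights, and an energy bound controls the flow with or without label noise. The usual martingale comparison then finishes the argument. We obtain the full result, without its smallness conditions and for sign-symmetric inputs that need not be Gaussian.

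## 1 INTRODUCTION

How SGD chooses among the parametrizations of a function is a basic question about its implicit bias. In deep linear networks (DLNs), the choice is recorded by the imbalances between adjacent layers. These are constant under gradient flow (Du et al., 2018; Arora et al., 2018), but move under SGD (Kunin et al., 2021; Ziyin et al., 2024).

Anonymous (2026) describe this motion on the plateaus of saddle-to-saddle training. Their main theorem, Proposition 4.1, compares SGD with a flow on the set of networks whose learned modes are exactly decoupled. SGD does not stay on that set, and the central difficulty is to show that the extra weights affect the drift only at second order. They do so by deriving the drift at arbitrary weights and inspecting its block structure.

We observe that the cancellation can be seen without any formula. Each extra weight is negated by some reflection that preserves both the learning problem and the learned weights. A quantity invariant under these reflections cannot depend linearly on an extra weight.

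The proof has three ingredients.

- **One parity argument replaces the moment computation** (Appendix A.2). It treats the end-to-end map, the imbalances and the drift together, and does not use Gaussianity.
- **One scalar inequality compares SGD directly with the flow** (Appendix A.3). It needs no lower bound on the SGD weights, so the smallness conditions on $\delta_M$ and $\delta_W$ disappear.
- **One energy bound controls the flow** (Appendix A.4). It gives global existence, boundedness and the discretization error, with no case distinction on the label noise.

The only outside tools are basic calculus, local existence and uniqueness for Lipschitz differential equations, and Doob's $L^2$ inequality.

## 2 RELATED WORK

**Drift along rescaling symmetries.** The closest work is Anonymous (2026), to whom the setting, the flow and the theorem are due. We know of no other proof of their theorem. We keep their use of the imbalances as slow variables and their observation that the flow is a gradient flow, and we rederive what we need of both. The exact one-step change of an imbalance already appears in Kunin et al. (2021); see also Liu (2026). Ziyin et al. (2024) and Yang & Ziyin (2025) relate its mean to the gradient noise along the symmetry. For undercomplete linear autoencoders, Pashakhanloo & Zavatone-Veth (2026) derive a related slow flow under an eighth-moment assumption.

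**Discrete symmetries.** At a point fixed by a finite orthogonal group, the gradient of an invariant function lies in the fixed subspace. This fact underlies the principle of symmetric criticality (Palais, 1979). Sign flips of hidden units in DLNs appear in Mehta et al. (2018), and Ziyin (2024) uses reflections to remove odd-order terms from the loss. We apply the same idea to the drift, flipping entire teacher modes as well as hidden units.

**Differential equation approximations.** Comparing a Markov chain with its mean flow through a martingale inequality and Gronwall's lemma is classical (Kurtz, 1970; Darling & Norris, 2008). Our proof ends with this step, as does the original. The Hölder bound that we draw from energy dissipation is standard for gradient flows (Ambrosio et al., 2008).

## 3 SYMMETRY SUFFICES TO COMPARE SGD WITH THE FLOW

**Setup.** Let $W=(W_1,\dots,W_L)$, with $L\ge2$ and $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$. Write $M=W_L\cdots W_1$ and $\|W\|^2=\sum_\ell\|W_\ell\|_F^2$. In its singular bases, the teacher is $A=\sum_{j\le r}s_je_je_j^\top$ with $s_j>0$. Fix a number $1\le q\le r$ of learned modes, with $d_\ell\ge q$ for all $\ell$.

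Each SGD step $W^{(n+1)}=W^{(n)}-\eta g^{(n)}$ uses a fresh sample $(x,\varepsilon)$ and the gradient $g=g(W;x,\varepsilon)$ of $\frac12\|(M-A)x-\varepsilon\|^2$. The input $x$ and the label noise $\varepsilon$ are independent and satisfy:

- **(H1)** $\mathbb E\|x\|^8<\infty$, and negating any one of $x_1,\dots,x_q$ preserves the law of $x$.
- **(H2)** $\mathbb E\varepsilon=0$, $\mathbb E\|\varepsilon\|^4<\infty$, and $e_1,\dots,e_q$ are eigenvectors of the covariance $\Sigma_\varepsilon$, which may vanish.

These hypotheses include those of Anonymous (2026). Their input is $x\sim\mathcal N(0,\Sigma_x)$ with $\Sigma_xe_i=\lambda_ie_i$, which satisfies (H1) because $I-2e_ie_i^\top$ commutes with $\Sigma_x$.

**Imbalances and their drift.** For $i\le q$ and $1\le\ell<L$, define
$$
m_i(W)=M_{ii},\qquad c_{\ell i}(W)=\big(W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}\big)_{ii}.
$$
The gradient has the same shape as the weights, so $c(g)$ is defined, and an SGD step satisfies (Appendix A.1)
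$$
c(W-\eta g)=c(W)+\eta^2c(g). \tag{1}
$$
We call $f(W)=\mathbb E\,c(g)$ the drift and set $\Phi(W)=\mathbb E\|g\|^2$. Each of $m,c,f,\Phi$ is a polynomial in $W$.

**The flow.** Let $D(W)$ keep the learned diagonal entries $(W_\ell)_{ii}$, $i\le q$, and set all other entries to zero. Write $E(W)=W-D(W)$. The saddle manifold is
$$
\mathcal S_q=\big\{V:\ V=D(V),\ \ (V_\ell)_{ii}>0,\ \ m_i(V)=s_i\ \text{ for all }\ell\le L,\ i\le q\big\},
$$
and the flow on it is
$$
\frac{d}{d\tau}\,c(\bar W(\tau))=f(\bar W(\tau)),\qquad \bar W(\tau)\in\mathcal S_q. \tag{2}
$$
These are the learned diagonal entries of equation (5) of Anonymous (2026). The other entries of that equation read $0=0$ (Appendix C).

**Three estimates.** First, the extra weights act at second order. Uniformly on bounded sets of weights (Appendix A.2),
$$
p(W)=p(D(W))+O\big(\|E(W)\|^2\big)\qquad\text{for }p=m,\ c,\ f. \tag{3}
$$

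Second, products and imbalances control diagonal weights. Let $V\in\mathcal S_q$, and let $U=D(U)$ have nonnegative entries. For a mode $i\le q$, put $\alpha_\ell=(U_\ell)_{ii}$ and $\beta_\ell=(V_\ell)_{ii}$. Then (Appendix A.3)
$$
|\alpha_\ell-\beta_\ell|\le\frac{\beta_\ell}{s_i}\,\big|m_i(U)-s_i\big|+\frac1{\beta_\ell}\sum_{k<L}\big|c_{ki}(U)-c_{ki}(V)\big|. \tag{4}
$$
Moreover, $c$ maps $\mathcal S_q$ bijectively onto $\mathbb R^{(L-1)q}$, with a locally Lipschitz inverse.

Third, from every starting point, (2) has a unique solution for all $\tau\ge0$, and (Appendix A.4)
$$
\|\bar W(\tau)-\bar W(\sigma)\|^2\le\tfrac14\,\Phi(\bar W(0))\,|\tau-\sigma|. \tag{5}
$$

**SGD tracks the flow.** Given $\Lambda\ge1$ and $\delta_W,\delta_M\ge0$, define the neighborhood $\mathcal N$ by
$$
\|W_\ell\|_{\rm op}\le\Lambda,\quad (W_\ell)_{ii}>0,\quad \|E(W)_\ell\|_F\le\delta_W,\quad |m_i(W)-s_i|\le\delta_M\qquad(\ell\le L,\ i\le q),
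$$
and set $\kappa=\inf\{n:W^{(n)}\notin\mathcal N\}$. Appendix B deduces the following from (1)–(5).

**Proposition 3.1.** *Assume (H1) and (H2). Let $W^{(0)}\in\mathcal N$, and let $\bar W$ solve (2) with $c(\bar W(0))=c(W^{(0)})$. For all $T>0$ and $\eta>0$,*
$$
\Big(\mathbb E\max_{n\le T/\eta^2,\ n<\kappa}\big\|D(W^{(n)})-\bar W(\eta^2n)\big\|^2\Big)^{1/2}\le C_T\big(\eta+\delta_M+\delta_W^2\big),
$$
*where $C_T$ is determined by $T$, $\Lambda$, the architecture, the teacher and the data moments.*

Since $D(\bar W)=\bar W$, Proposition 4.1 of Anonymous (2026) is the special case of Gaussian inputs, $\eta\le1$ and sufficiently small $\delta_W,\delta_M$.

## 4 DISCUSSION

The tracking theorem rests on two symmetries. Rescalings make the imbalances slow and keep the flow bounded on finite intervals. Reflections make the effect of the extra weights quadratic.

**What the proof removes.** Both proofs use the rescaling identities and end with a martingale comparison. The steps in between compare as follows.

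| Task | Anonymous (2026) | Here |
|---|---|---|
| Drift away from $\mathcal S_q$ | Gaussian fourth-moment formulas (their Appendix B.3) | Not computed |
| Second-order error in $m$, $c$, $f$ | Three separate expansions | Parity (3) |
| From imbalances to weights | Lower bound on the SGD entries, smooth inversion, and an auxiliary point of $\mathcal S_q$ for each iterate | Inequality (4) |
| Boundedness of the flow | Follows from separate noiseless and noisy analyses (their B.4 and B.5) | Energy bound (5) |
| Time discretization | Euler expansion | The same bound (5) |

**Limitations.** Like the original result, ours stops at the exit time $\kappa$ and does not estimate it.

The symmetry in (H1) cannot be replaced by alignment of the covariance alone in (3). For example, take $A=I_2$, $q=1$, $\varepsilon=0$, $W_1=(1,t)$ and $W_2=(1,0)^\top$. Then
$$
f=-\mathbb E[x_1^2x_2^2]-2t\,\mathbb E[x_1x_2^3]+O(t^2).
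$$
If $x_2$ is standard normal and $x_1=(x_2^3-3x_2)/\sqrt6$, the covariance is $I_2$ but the linear term is $-2\sqrt6\,t$.

**Future work.** Since the argument needs no formula for the drift, it may apply to other multilinear models, where such a formula is harder to obtain.

## AI USE STATEMENT

This paper, including its proofs, was produced by Claude. The proofs have not been formally verified.

## A DERIVATIONS FOR SECTION 3

### A.1 RESCALINGS AND EQUATION (1)

For $a=(\ell,i)$, let $H_a$ be the diagonal operator on weight space equal to $+1$ on row $i$ of $W_\ell$, to $-1$ on column $i$ of $W_{\ell+1}$, and to $0$ elsewhere. Then $c_a(W)=\langle W,H_aW\rangle$.

The rescaling $e^{tH_a}$ preserves $M$, and hence every sample loss. Differentiating this invariance in $t$ gives $\langle g,H_aW\rangle=0$. The cross term in $c_a(W-\eta g)$ therefore vanishes, which proves (1).

Differentiating the invariance in $W$ instead gives $g(e^{tH_a}W)=e^{-tH_a}g(W)$, so
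$$
\langle\nabla\Phi(W),H_aW\rangle=\frac{d}{dt}\Big|_{t=0}\mathbb E\|e^{-tH_a}g\|^2=-2f_a(W). \tag{A.1}
$$

### A.2 REFLECTIONS AND EQUATION (3)

Assign a sign to every coordinate of $\mathbb R^{d_0},\dots,\mathbb R^{d_L}$, subject to two rules:

- Each coordinate $i\le q$ has the same sign in all layers.
- The other input and output coordinates have sign $+1$.

Let $J_0,\dots,J_L$ be the resulting diagonal matrices, and define $(JW)_\ell=J_\ell W_\ell J_{\ell-1}$.

*The maps $m,c,f$ are invariant under every such $J$.* For $m$, this follows from $M(JW)=J_LM(W)J_0$. For $c$, it holds because $c$ depends only on the squares of the entries. For $f$, note that $J_LAJ_0=A$, so the loss at $(JW;x,\varepsilon)$ equals the loss at $(W;J_0x,J_L\varepsilon)$. Hence $g(JW;x,\varepsilon)=Jg(W;J_0x,J_L\varepsilon)$, and
$$
f(JW)=\mathbb E\,c\big(g(W;J_0x,J_L\varepsilon)\big)=f(W).
$$
The last equality holds because $c(g)$ has degree at most two in $\varepsilon$. By independence, its expectation depends only on the law of $x$ and on the mean and covariance of $\varepsilon$. By (H1) and (H2), the signs preserve all three.

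*Every $J$ fixes the learned diagonal entries, and each other entry is negated by some $J$.* An entry is multiplied by the signs of the two coordinates that it connects, and these agree for a learned diagonal entry. Any other entry has a hidden endpoint, since $L\ge2$. Give the sign $-1$ to that endpoint and, if its index is at most $q$, to the same index in every layer. Give $+1$ to all remaining coordinates, which include the other endpoint.

Each $J$ multiplies every monomial by $\pm1$, so an invariant polynomial contains no monomial that some $J$ negates. In particular, it contains no monomial of degree exactly one in the entries of $E(W)$. Every monomial of $p(W)-p(D(W))$ thus has degree at least two in these entries, which proves (3).

### A.3 DIAGONAL WEIGHTS AND EQUATION (4)

If the ratios $\alpha_k/\beta_k$ are all at least $1$, or all at most $1$, then
$$
\Big|\frac{\alpha_\ell}{\beta_\ell}-1\Big|\le\Big|\prod_k\frac{\alpha_k}{\beta_k}-1\Big|=\frac{|m_i(U)-s_i|}{s_i}.
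$$
Otherwise, the numbers $w_k=\alpha_k^2-\beta_k^2$ take both signs, so
$$
\beta_\ell|\alpha_\ell-\beta_\ell|\le|w_\ell|\le\sum_{k<L}|w_k-w_{k+1}|=\sum_{k<L}|c_{ki}(U)-c_{ki}(V)|.
$$
In either case (4) holds.

To realize prescribed imbalances $\gamma_1,\dots,\gamma_{L-1}$ for mode $i$, set $\beta_\ell^2=z+\sum_{k=\ell}^{L-1}\gamma_k$. On the half-line of $z$ where these $L$ numbers are positive, their product runs from $0$ to $\infty$, so it attains $s_i^2$. Thus $c:\mathcal S_q\to\mathbb R^{(L-1)q}$ is onto.

Taking $U\in\mathcal S_q$ in (4) shows that this map is injective with a continuous inverse. The factors $1/\beta_\ell$ are then bounded on bounded sets of imbalances, so (4) shows that the inverse is locally Lipschitz.

### A.4 ENERGY AND EQUATION (5)

In the coordinates $c$, equation (2) has a locally Lipschitz right-hand side, and hence a unique maximal solution. The curve $V=\bar W(\tau)$ is locally Lipschitz, so it is differentiable almost everywhere.

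Write $\beta_{\ell i}=(V_\ell)_{ii}$ and $\theta_{\ell i}=\sum_{k\le\ell}\dot\beta_{ki}/\beta_{ki}$. The product along each mode is constant, so $\theta_{Li}=0$. Therefore $\dot V=\sum_a\theta_aH_aV$, where $a=(\ell,i)$ ranges over $\ell<L$ and $i\le q$. Equation (2) says that $f_a(V)=2\langle H_aV,\dot V\rangle$, and (A.1) now gives
$$
\frac{d}{d\tau}\Phi(V)=-2\sum_a\theta_af_a(V)=-4\|\dot V\|^2.
$$
Since $\Phi\ge0$, we have $\int\|\dot V\|^2\,d\tau\le\frac14\Phi(\bar W(0))$, and Cauchy–Schwarz gives (5). In particular, $c(V)$ is bounded on bounded time intervals, so the solution exists for all $\tau\ge0$.

## B PROOF OF PROPOSITION 3.1

We write $\lesssim$ for inequality up to a constant with the dependencies allowed for $C_T$. Set
$$
h=\eta^2,\qquad N=\lfloor T/h\rfloor,\qquad \delta=\delta_M+\delta_W^2,\qquad \Delta_n=\|D(W^{(n)})-\bar W(nh)\|.
$$

**Deterministic bounds.** On $\mathcal N$ we have $\|W\|\lesssim1$. Thus $c(W^{(0)})$ is bounded, and $\bar W(0)$ lies in a fixed compact subset of $\mathcal S_q$. By (5), the learned entries of $\bar W(\tau)$ are $\lesssim1$ for $\tau\le T$. So are their reciprocals, because their products along the modes are the $s_i$.

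For $W\in\mathcal N$ and $\tau\le T$, it follows that
$$
\|D(W)-\bar W(\tau)\|\lesssim\delta+\|c(W)-c(\bar W(\tau))\|, \tag{B.1}
$$
$$
\|f(W)-f(\bar W(\tau))\|\lesssim\delta+\|D(W)-\bar W(\tau)\|. \tag{B.2}
$$
For (B.1), apply (4) with $U=D(W)$, and then (3) for $m$ and $c$. For (B.2), apply (3) for $f$, and use that a polynomial is Lipschitz on bounded sets.

**Sampling error.** Define
$$
\xi_n=h\sum_{k<n}\mathbf 1_{\{k<\kappa\}}\big(c(g^{(k)})-f(W^{(k)})\big),\qquad \xi^*=\max_{n\le N}\|\xi_n\|.
$$
The sample used in $g^{(k)}$ is independent of the earlier samples, which determine $W^{(k)}$ and the event $\{k<\kappa\}$. Hence $\xi_n$ is a martingale.

On $\mathcal N$, the chain rule gives $\|g\|\lesssim\|x\|(\|x\|+\|\varepsilon\|)$, so $\mathbb E\|c(g)\|^2\lesssim\mathbb E\|g\|^4\lesssim1$. Doob's $L^2$ inequality and the orthogonality of martingale increments give
$$
\mathbb E(\xi^*)^2\le4\,\mathbb E\|\xi_N\|^2\lesssim Nh^2\lesssim\eta^2. \tag{B.3}
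$$

**Comparison.** Let $n\le N$ and $n<\kappa$. Summing (1) and subtracting the integral of (2), we obtain
$$
c(W^{(n)})-c(\bar W(nh))=\xi_n+\sum_{k<n}\int_{kh}^{(k+1)h}\big[f(W^{(k)})-f(\bar W(\tau))\big]\,d\tau.
$$
By (5), the flow moves by $\lesssim\sqrt h=\eta$ on each interval. By (B.2), the $k$th integrand therefore has norm $\lesssim\delta+\eta+\Delta_k$. Substituting into (B.1) yields a deterministic constant $K\lesssim1$ such that
$$
\Delta_n\le K(\xi^*+\eta+\delta)+Kh\sum_{k<n}\Delta_k.
$$
Induction on $n$ gives
$$
\Delta_n\le K(1+Kh)^n(\xi^*+\eta+\delta)\le Ke^{KT}(\xi^*+\eta+\delta).
$$
Taking the maximum over these $n$ and then the $L^2$ norm, and using (B.3), proves the proposition. ∎

## C AGREEMENT WITH THE MATRIX FORM OF THE FLOW

This appendix is not used in the proof of Proposition 3.1. Anonymous (2026) write the flow as
$$
\frac{d}{d\tau}\big(W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}\big)=F_\ell,\qquad F_\ell=\mathbb E\big[g_\ell g_\ell^\top-g_{\ell+1}^\top g_{\ell+1}\big].
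$$
Every solution of this equation on $\mathcal S_q$ solves (2), so it is the curve in Proposition 3.1. We check the converse for their aligned Gaussian inputs, which also recovers their closed form for the drift.

Let $P_\ell=W_\ell\cdots W_1$ and $S_\ell=W_L\cdots W_{\ell+1}$, with empty products equal to $I$. Then $g_\ell=b_\ell(P_{\ell-1}x)^\top$, where $b_\ell=S_\ell^\top((M-A)x-\varepsilon)$. On $\mathcal S_q$, the two factors of $g_\ell$ are independent:

- For $\ell<L$, we have $b_\ell=-S_\ell^\top\varepsilon$.
- For $\ell=L$, the vector $P_{L-1}x$ involves only $x_1,\dots,x_q$, while $b_L$ involves only $\varepsilon$ and the other coordinates of $x$.

Hence
$$
F_\ell=\mathbb E\|P_{\ell-1}x\|^2\;S_\ell^\top\Sigma_\varepsilon S_\ell-\mathbb E\|b_{\ell+1}\|^2\;P_\ell\Sigma_xP_\ell^\top .
$$
On $\mathcal S_q$, this matrix and the imbalance matrix both vanish outside their first $q$ diagonal entries. The matrix equation is therefore equivalent to (2).
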